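# Minimax Absolute Risk Prediction from Current Status Labels and Mis-measured Event Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electronic health records, an error-prone onset time is available for all $N$ patients, while chart review supplies current disease status for only $n$ of them. Existing semi-supervised methods use the proxy to reduce variances, and the absolute risk curve still converges at the nonparametric rate set by the labels. We show that the proxy can remove this barrier, and we determine how many records that takes. We work in the model of Chan, Hou, Wang and Cai (2021), in which the proxy error has an unknown distribution and is additive on an unknown monotone scale. The unlabeled data identify the whole risk function up to two numbers. For a baseline with $\alpha$ derivatives and smooth errors, the minimax risk has exact order $n^{-1/2}+\min\{n^{-\alpha/(2\alpha+1)},(\log N)^{-\alpha/\gamma}\}$, where $\gamma=1$ for proportional hazards and proportional odds and $\gamma=2$ for the probit link. If the error distribution is analytic except for a jump in its $b$th derivative, the last term becomes $N^{-\alpha/(2\alpha+2b-1)}$, and the resulting rate is sharp up to logarithmic factors. If the singularity is an atom, $N=2n$ already gives the rate $n^{-1/2}\log n$. The lower bounds use perturbations built from Blaschke products.

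## 1. Introduction

Electronic health records (EHRs) are widely used to predict when a disease will occur, but they rarely contain the onset time $T$ itself. What they offer for every patient is a proxy, such as the date of the first diagnostic code. Reliable information comes from chart review, which is affordable for a small subset and often establishes only whether onset occurred by the end of follow-up. Clinical decisions rest on the absolute risk $\Pr(T\le t\mid Z)$. A study therefore needs to know how many charts must be reviewed to estimate this function, and how far unreviewed records can take their place.

Chan, Hou, Wang and Cai (2021) formulated this semi-supervised (SS) problem with a semiparametric transformation model (STM) for $T$ and an error that is additive on an unknown scale. They used rank correlation to extract the direction of the regression coefficient from the proxies; see also Abrevaya and Hausman (1999). Their procedure estimates the baseline function, which turns a risk score into an absolute risk, from the labels alone. Current status labels determine such a function only at a nonparametric rate (Groeneboom and Wellner, 1992; Huang, 1996), which is $n^{-2/5}$ for a twice differentiable baseline. Later SS work has kept this rate. Ahuja et al. (2023) and Wang et al. (2023) calibrate imputed risks by kernel smoothing of current status labels, which lowers the variance by a constant factor. Zhou, Wang and Wang (2026) improve the regression coefficients under double censoring.

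Deconvolution theory gives rates when the error acts on a known scale and its distribution is known (Carroll and Hall, 1988; Fan, 1991) or can be sampled (Neumann, 1997). Here the scale is unknown and no error is ever observed. If the error happens to act on the scale of the baseline itself, the proxy follows a linear transformation model, whose baseline is estimable up to location and scale (Horowitz, 1996). When the two scales are unrelated, we know of no identification result, rate improvement or lower bound for the risk function.

We provide all three. The unlabeled data reduce the risk function to two unknown numbers, so it can be estimated uniformly at rate $n^{-1/2}$ when $N$ is large enough. The cohort size required is exponential in a power of $n$ for normal errors. Up to logarithmic factors in the rate, it is a small power of $n$ for errors such as recording delays, whose distribution has a singularity. Our estimator follows the principle of Balcan and Blum (2010): use unlabeled data to discard candidate models, cover those that remain, and let the labels choose. The work lies in showing how few candidates remain and that no method can do better.

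Section 2 gives the model, the estimator and the main results. Section 3 applies them to common error models, and Section 4 discusses their limits. The proofs are in the appendices.

## 2. Methods

Of $N$ independent subjects, the first $n\le N/2$ are labeled. Each has an onset time $T$, a follow-up time $C$, covariates $Z\in\mathbb R^p$ and a proxy time $Y$. We observe $\{C,Z,Y\wedge C,I(Y\le C)\}$ for everyone and $\delta=I(T\le C)$ for the labeled subjects. Following Chan et al. (2021), we assume

$$\Pr(T\le t\mid Z=z)=R_\theta(t,z)=g\{h(t)+\beta^{\mathsf T}z\},\tag{1}$$

$$H(Y)=H(T)+\epsilon,\qquad \epsilon\sim F.\tag{2}$$

The variables $\epsilon$, $C$ and $(T,Z)$ are independent, and $h$ and $H$ are increasing bijections from $(0,\infty)$ to $\mathbb R$. All of $\theta=(\beta,h,H,F)$ is unknown. We fix $\tau$ with $\Pr(C\ge\tau)>0$.

The link $g$ is the proportional hazards (PH) link $1-\exp(-e^s)$, the proportional odds (PO) link $e^s/(1+e^s)$, or the probit link. Put $\gamma=1$ for the first two and $\gamma=2$ for the third.

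We treat one proxy. With several proxies whose errors have unspecified dependence the minimax rates are the same, because we may use just one of them and in the worst case they coincide.

### 2.1 Identification

Write $h(T)=-\beta^{\mathsf T}Z+U$, where $U$ has distribution function $g$. Then

$$\Pr(Y\le y\mid Z=z)=\int K_y(s)\,g'(s+\beta^{\mathsf T}z)\,ds,\qquad K_y(s)=F\{H(y)-H\circ h^{-1}(s)\}.\tag{3}$$

Given $\beta$, this is a convolution with a known kernel, so variation in the covariates determines $K_y$. Under (2), the probability that the proxy is not late is the same at every onset time:

$$K_t\{h(t)\}=F(0)\quad\text{for all }t.\tag{4}$$

Thus $h$ is a level curve of an identified surface, and only the level is unknown. This resembles the quantile normalization of Hu and Schennach (2008), except that here the normalization follows from the model and the labels supply its level.

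**Theorem 1.** *Suppose that the support of $Z$ has nonempty interior, $\beta\ne0$, and $F$ is strictly increasing near $0$. Then the law of an unlabeled observation and the two numbers $\|\beta\|$ and $F(0)$ determine $R_\theta(t,z)$ for all $t\le\tau$ and all $z$. One may replace $F(0)$ by $h(t^*)$ for any single $t^*\le\tau$. In general, neither number can be omitted.*

In particular, labels collected at a single age identify the risk at all ages up to $\tau$.

### 2.2 Estimation

Fix an integer $\alpha\ge2$, a compact interval $J^+\subset(0,\tau]$, a compact interval $J$ in its interior, and a sufficiently large constant $L$. We predict risk at times in $J$. The law of $(C,Z)$ is fixed, and $e_1$ is the first unit vector. We assume the following.

**(C1)** $C$ has bounded support and a bounded density, which is bounded away from zero on $J$.

**(C2)** $Z$ has a finite nonsingular covariance matrix. For some $c>0$, all $v\in\mathbb R$ and all $a\in(0,1]$, $\Pr(\|Z-ve_1\|_\infty\le a)\ge c\,a^pe^{-v^2/c}$.

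**(C3)** $\|\beta\|\le L$ and $|\beta_1|\ge1/L$. On $J^+$, the functions $h,H$ and their first $\alpha$ derivatives are continuous and bounded by $L$, and $h',H'\ge1/L$.

Condition (C2) holds for normal covariates, and also allows discrete covariates with reference level $0$. We consider two kinds of classes of $\theta$ satisfying (C3).

* In the *smooth class* $\Theta_{\rm sm}$, $F$ has $\alpha$ derivatives bounded by $L$ on $[-1/L,1/L]$, and $F'\ge1/L$ there. Elsewhere $F$ is arbitrary.
* In the *singular class* $\Theta_b$, $b=0,1,\dots$, there is an unknown point $x_0$ with $|x_0|\le L^{-2}$ such that $|F^{(k)}(x)|\le L^kk!$ for all $k$ and all $x\ne x_0$. The jumps $j_k=F^{(k)}(x_0+)-F^{(k)}(x_0-)$ vanish for $k<b$, and $|j_b|\ge1/L$. If $b=0$ we also require $F'(x_0+)+F'(x_0-)\ge1/L$.

The loss and the minimax risk are

$$d(R,\tilde R)^2=\mathrm E\big[\{R(C,Z)-\tilde R(C,Z)\}^2I(C\in J)\big],\qquad \mathcal M(\Theta)=\inf_{\hat R}\sup_{\theta\in\Theta}\mathrm E_\theta\, d(\hat R,R_\theta).$$

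We also use the stronger distance $\|\theta-\tilde\theta\|=\|\beta-\tilde\beta\|+\sup_J|h-\tilde h|$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $N$ or $\theta$. All bounds hold for every sufficiently large $n$ and every $N\ge2n$.

*Step 1: unlabeled data.* Let $\mathcal I=\{i>n:C_i\ge\tau\}$ and $\rho=(\log N/N)^{1/2}$. For a large constant $M_0$, the feasible set $\hat\Theta$ consists of the $\theta$ in the class that satisfy

$$\Big|N^{-1}\sum_{i\in\mathcal I}I(Z_i\in\mathcal B)\{I(Y_i\in\mathcal A)-{\Pr}_\theta(Y\in\mathcal A\mid Z_i)\}\Big|\le M_0\rho\tag{5}$$

for all boxes $\mathcal B\subset\mathbb R^p$ and all intervals $\mathcal A\subset(0,\tau]$. In $\Theta_b$ with $b\ge1$, put $\ell=\rho^{2/(2\alpha+2b-1)}$ and tighten the bound to $M_0\rho\ell^{1/2}$ for intervals $\mathcal A\subset J^+$ of length at most $\ell$.

*Step 2: labeled data.* Define

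$$(r_0,\eta)=\begin{cases}(n^{-1/2},\ (\log N)^{-\alpha/\gamma})&\text{in }\Theta_{\rm sm},\\ (n^{-1/2}\log n,\ \rho)&\text{in }\Theta_0,\\ (n^{-1/2}\log n,\ \ell^\alpha)&\text{in }\Theta_b,\ b\ge1,\end{cases}$$

and let $r_n=M_1\min\{n^{-\alpha/(2\alpha+1)},r_0+\eta\}$ for a large constant $M_1$. Take a maximal $r_n$-separated subset $\mathcal N$ of $\hat\Theta$ for $\|\cdot\|$, and set

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathcal N}\sum_{i=1}^nI(C_i\in J)\{\delta_i-R_\theta(C_i,Z_i)\}^2.$$

To make $\hat\theta$ measurable, we choose $\mathcal N$ greedily from a fixed countable subset of the class that is dense for $\|\cdot\|$ together with locally uniform convergence of the probabilities in (3). If $\mathcal N$ is empty, $\hat\theta$ is any fixed member of the class.

#### 2.2.1 Optimal Rate when the Error Distribution Is Smooth

**Theorem 2.** *Under (C1)–(C3),*

$$\mathcal M(\Theta_{\rm sm})\asymp n^{-1/2}+\min\big\{n^{-\alpha/(2\alpha+1)},\ (\log N)^{-\alpha/\gamma}\big\},$$

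*and $R_{\hat\theta}$ attains this rate. Moreover,*

$$\sup_{\theta\in\Theta_{\rm sm}}\mathrm E_\theta\Big(\|\hat\beta-\beta\|+\sup_J|\hat h-h|\Big)\lesssim n^{-1/2}+(\log N)^{-\alpha/\gamma}.$$

*The minimum remains a lower bound if $\beta$ and $H$ are known and $F$ is a known normal distribution.*

The whole curve is therefore root-$n$ estimable if and only if $\log N\gtrsim n^{\gamma/(2\alpha)}$.

The usual deconvolution lower bound does not apply here. If $h$ is perturbed by a rapidly oscillating function $\psi$, the link produces a term in $\psi^2$. That term has a low-frequency part, which polynomially many records can detect. We instead take $\psi$ proportional to the real part of $e^{i\lambda w}B(w)$, where $w=\log t$ and $B$ is a Blaschke product. No nonzero power of this function has frequencies in $(-\lambda,\lambda)$. Its nonlinear transforms then have almost the same low-frequency part for every $B$, and the zeros of $B$ can encode information that the proxies do not reveal.

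#### 2.2.2 Optimal Rate when the Error Distribution Has a Singularity

**Theorem 3.** *Assume (C1)–(C3), with the inequality in (C2) required only for $0\le v\le1$. For $b\ge1$,*

$$\mathcal M(\Theta_b)\gtrsim n^{-1/2}+\min\big\{n^{-\alpha/(2\alpha+1)},\ N^{-\alpha/(2\alpha+2b-1)}\big\},$$

$$\mathcal M(\Theta_b)\lesssim n^{-1/2}\log n+\min\big\{n^{-\alpha/(2\alpha+1)},\ (N/\log N)^{-\alpha/(2\alpha+2b-1)}\big\}.$$

*In addition, $\mathcal M(\Theta_0)\lesssim n^{-1/2}\log n$. The upper bounds are attained by $R_{\hat\theta}$. The minimum in the first display remains a lower bound if $\beta$, $H$ and $F$ are known.*

The exponent of $N$ is thus the same as for a known error on a known scale. The proof writes the distribution of the proxy as a Volterra transform of the risk curve plus an analytic remainder. Volterra inversion is familiar for known one-sided errors (van Es, Jongbloed and van Zuijlen, 1998). The new difficulty is that $H$ may be as rough as $h$ and could mask it. We show that changes in $H$ and in $h$ affect the covariate groups in linearly independent ways. The labels then need to determine only $O(\log n)$ Taylor coefficients.

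## 3. Application to Common Error Models

Table 1 specializes the results to $\alpha=2$, where the labels alone give $n^{-2/5}$.

**Table 1.** Cohort size $N$ required in each class. Polynomial entries and their rates hold up to logarithmic factors, and exponential entries up to a constant in the exponent.

| Typical error | Class | $N$ to improve on $n^{-2/5}$ | $N$ to reach $n^{-1/2}$ |
|---|---|---|---|
| Exact for some patients, normal for the rest | $\Theta_0$ | $2n$ suffices | $2n$ suffices |
| Exponential or half-normal delay | $\Theta_1$ | $n$ | $n^{5/4}$ |
| Laplace, or gamma delay of shape 2 | $\Theta_2$ | $n^{7/5}$ | $n^{7/4}$ |
| Normal, with PH or PO link | $\Theta_{\rm sm}$ | $\exp(n^{1/5})$ | $\exp(n^{1/4})$ |
| Normal, with probit link | $\Theta_{\rm sm}$ | $\exp(n^{2/5})$ | $\exp(n^{1/2})$ |

The proof of the lower bounds does not use $n\le N/2$. In $\Theta_1$, even reviewing every chart therefore cannot improve on $N^{-2/5}$. Reviewing about $N^{4/5}$ charts attains that rate up to logarithmic factors.

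Chan et al. (2021) simulate errors from finite normal mixtures. Such an error is a normal variable plus independent noise, and adding noise cannot increase the divergences bounded in Appendix D. Over a smoothness class of baselines, a proxy with such an error therefore does not improve the supervised rate for any cohort of polynomial size.

## 4. Discussion

Under models (1) and (2), the proxies carry the shape of the absolute risk curve as well as the direction of the regression coefficient. How quickly that shape can be learned depends on the regularity of the error distribution. A proxy that is often far off but sometimes exact is asymptotically more useful than one with a small normal error.

Our estimator establishes what is attainable. It uses $\alpha$, $L$ and the class, and we give no efficient algorithm, limit distribution or numerical study for it. Theorem 3 leaves a logarithmic gap. The upper bound in Theorem 2 needs one covariate with tails at least as heavy as normal, although Theorems 1 and 3 allow bounded covariates. All the gains rely on (2), and in particular on the error being independent of the covariates.

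# Supplementary Material

## Appendix A. Identification of the Risk Function

We write $\hat f(\xi)=\int f(s)e^{-i\xi s}ds$, and $c$ denotes positive constants that may change between occurrences. The characteristic function $\varphi$ of $U$ is $\Gamma(1+i\xi)$, $\pi\xi/\sinh(\pi\xi)$ or $e^{-\xi^2/2}$. We use three standard properties.

**(G1)** The function $1/\varphi$ is entire, and $|1/\varphi(\xi+i\nu)|\le\exp\{O(1+|\xi|^\gamma+\nu^2)\}$. For PH, this follows from the reflection formula and $|\Gamma(x+iy)|^2\ge\Gamma(x)^2/\cosh(\pi y)$ for $x\ge1/2$.

**(G2)** The normal, logistic and extreme value laws are self-decomposable (Steutel and van Harn, 2004, Chapter V). That is, for $\sigma\ge\tilde\sigma>0$, $\sigma U$ has the law of $\tilde\sigma U+\zeta$ with $\zeta$ independent of $U$. Comparing means and variances gives $|\mathrm E\zeta|+\mathrm E\zeta^2\lesssim\sigma-\tilde\sigma$ for bounded $\sigma$.

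**(G3)** The Schwartz function $g'$ extends analytically to $|\nu|\le1$, decays exponentially in $|v|$ uniformly on that strip, and satisfies
$$\int(1+|v|+|\nu|)\sup_{|e|\le1}|g'(v+e+i\nu)|\,dv\lesssim e^{\nu^2}.$$
For the probit link the extension and the bound hold for all $\nu$.

These give a uniqueness property.

**(U)** Let $\mu$ be a multiple of a point mass plus a signed measure with bounded density. If $\int g'(s+u)\,d\mu(s)=0$ for $u$ in an interval, then $\mu=0$.

Indeed, the integral is analytic in $u$ by (G3), so it vanishes for all $u$. Since $\varphi$ is smooth and never zero, the Fourier transform of the tempered distribution $\mu$ vanishes.

*Proof of Theorem 1.* Let $\tilde\theta$ give the same unlabeled law as $\theta$, with $\|\tilde\beta\|=\|\beta\|$. For $y\le\tau$ the functions (3) agree on the support of $Z$. They can also be written as $\mathrm E\,g[h\circ H^{-1}\{H(y)-\epsilon\}+\beta^{\mathsf T}z]$, whose gradient in $z$ is a positive multiple of $\beta$. Hence $\tilde\beta=\beta$.

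By (U) and left continuity, $K_y=\tilde K_y$. If $\tilde h(t^*)=h(t^*)$, then (4) gives $\tilde F(0)=F(0)$. Once $\tilde F(0)=F(0)$, both $h(t)$ and $\tilde h(t)$ solve $K_t(s)=F(0)$. The solution is unique because $F$ is strictly increasing near $0$.

For the last claim, take the probit link, $H=h$ and $F=N(0,1)$. For any $a>2^{-1/2}$ and $a'\in\mathbb R$, the parameter with $\tilde\beta=a\beta$, $\tilde h=\tilde H=ah+a'$ and $\tilde F=N(a',2a^2-1)$ gives the same unlabeled law. Along this family $\|\tilde\beta\|$ and $\tilde F(0)$ vary independently. ∎

## Appendix B. Properties of the Feasible Set

**Lemma 1.** *If $M_0$ is large, the following event has probability at least $1-1/N$. The true parameter $\theta_0$ satisfies the constraints of Step 1 with $M_0/2$ in place of $M_0$, and every box satisfies*
$$N^{-1}\#\{i\in\mathcal I:Z_i\in\mathcal B\}\ge c\Pr(Z\in\mathcal B)-M_0\rho.$$

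*Proof.* The functions $I(C\ge\tau,Z\in\mathcal B,Y\in\mathcal A)$ and $I(C\ge\tau,Z\in\mathcal B)\Pr(Y\in\mathcal A\mid Z)$ take values in $[0,1]$, have the same mean $m$, and are monotone in $(\mathcal A,\mathcal B)$. Cutting $Y$ and each coordinate of $Z$ at its $N$-quantiles covers either family by $N^{O(1)}$ brackets of $L_1$ size $O(1/N)$.

By Bernstein's inequality and a union bound, with the stated probability all the unlabeled sample means are within $O(m^{1/2}\rho+\rho^2)$ of $m$. This gives (5), and taking $\mathcal A=(0,\infty)$ gives the count. In $\Theta_b$ with $b\ge1$, $F$ is $L$-Lipschitz, so the short intervals have $m\le L^2\ell$. Since $\rho^2\le\ell$, the tightened bound follows. ∎

The rest of this appendix is deterministic and takes place on this event.

### Smooth errors

**Lemma 2.** *In $\Theta_{\rm sm}$ there is $c_0>0$ such that, for all $\theta,\tilde\theta\in\hat\Theta$ with $\|\theta-\tilde\theta\|\le c_0$ and every $t^*\in J$,*
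$$\|\theta-\tilde\theta\|\lesssim\|\beta-\tilde\beta\|+|h(t^*)-\tilde h(t^*)|+\eta.$$

*Proof.* For small $c_0$, $\beta_1$ and $\tilde\beta_1$ have the same sign, which by symmetry we take to be negative. Put $\sigma=1/|\beta_1|$ and $\tilde\sigma=1/|\tilde\beta_1|$, and assume without loss of generality that $\sigma\ge\tilde\sigma$. Fix $t\in J$ and define
$$\kappa(x)=K_t(x/\sigma),\qquad m(v)={\Pr}_\theta(Y\le t\mid Z=ve_1)=\mathrm E\,\kappa(v+\sigma U),$$
with $\tilde\kappa$ and $\tilde m$ defined likewise from $\tilde\theta$.

*Closeness of $m$ and $\tilde m$.* Let $\mathcal B$ be the cube of radius $N^{-1/(4p)}$ about $ve_1$. If $|v|\le c(\log N)^{1/2}$ with $c$ small, (C2) gives $\Pr(Z\in\mathcal B)\gtrsim N^{-3/8}$. The function (3) is uniformly Lipschitz in $z$. Subtracting the constraints (5) for $\theta$ and $\tilde\theta$ and using Lemma 1 gives
$$|m(v)-\tilde m(v)|\lesssim N^{-1/(4p)}+\rho N^{3/8}\lesssim N^{-c},\qquad |v|\le c(\log N)^{1/2}.\tag{A.1}$$

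*Deconvolution.* By (G2), $m-\tilde m=\mathrm E\Delta(\cdot+\tilde\sigma U)$, where $\Delta=\mathrm E\kappa(\cdot+\zeta)-\tilde\kappa$ is bounded by $1$. Let $k$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Define
$$k_\lambda(x)=\lambda k(\lambda x)e^{-ax^2},\qquad \hat w_\lambda(\xi)=\hat k_\lambda(\xi)/\varphi(\tilde\sigma\xi),$$
so that $\Delta*k_\lambda=(m-\tilde m)*w_\lambda$.

The transform $\hat k_\lambda$ is a bounded function supported in $[-\lambda,\lambda]$ convolved with a multiple of $e^{-\xi^2/(4a)}$. For a small fixed $a$, (G1) therefore gives
$$\int|\hat w_\lambda(\xi+i\nu)|\,d\xi\le\exp\{O(\lambda^\gamma+\nu^2)\},\qquad\lambda\ge1.$$
Shifting the inversion integral to $\nu=cv$ yields $|w_\lambda(v)|\le\exp\{O(\lambda^\gamma)-cv^2\}$. Take $\lambda=(c'\log N)^{1/\gamma}$ with $c'$ small. Using (A.1) on its range and $|m-\tilde m|\le1$ elsewhere, we obtain
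$$|\Delta*k_\lambda(x)|\lesssim N^{-c}\quad\text{for bounded }x.\tag{A.2}$$

*Removing the smoothing.* Put $s=\sigma h(t)$ and $\tilde s=\tilde\sigma\tilde h(t)$. There is a constant $c_1$ such that, within distance $c_1$ of $s$, $\kappa$ has $\alpha$ bounded derivatives and $\kappa'\le-c$. The same holds for $\tilde\kappa$ about $\tilde s$. Choose $c_0$ so that $|s-\tilde s|\le c_1/2$.

The kernel $k$ has integral $1$, vanishing higher moments and rapid decay. Taylor expansion of $x\mapsto\kappa(s-x)e^{-ax^2}$ thus gives $\kappa*k_\lambda(s)=\kappa(s)+O(\lambda^{-\alpha})$, and likewise for $\tilde\kappa$ at $s$.

For $|x-s|\le c_1/2$, local smoothness and global boundedness give $|\kappa(x+\zeta)-\kappa(x)-\kappa'(x)\zeta|\lesssim\zeta^2$. By (G2), $\mathrm E\kappa(\cdot+\zeta)-\kappa$ is therefore $O(\sigma-\tilde\sigma)$ there, and its convolution with $k_\lambda$ at $s$ is $O(\sigma-\tilde\sigma+\lambda^{-\alpha})$. With (A.2),
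$$|\kappa(s)-\tilde\kappa(s)|\lesssim\|\beta-\tilde\beta\|+\eta.$$

*Comparing level curves.* By (4), $\kappa(s)=F(0)$ and $\tilde\kappa(\tilde s)=\tilde F(0)$. Hence
$$\tilde\kappa(s)-\tilde\kappa(\tilde s)=F(0)-\tilde F(0)+O(\|\beta-\tilde\beta\|+\eta).$$
The modulus of the left side is of exact order $|\sigma h(t)-\tilde\sigma\tilde h(t)|$. Taking $t=t^*$ bounds $|F(0)-\tilde F(0)|$. Inserting that bound at every other $t\in J$ proves the lemma. ∎

### Errors with a singularity

**Lemma 3.** *In $\Theta_b$, for $\eta\le r\le c$, the set $\hat\Theta$ can be partitioned into $\exp[O\{\log^2(1/r)\}]$ cells of $\|\cdot\|$-diameter $O(r)$.*

*Proof.* We first assume $x_0=0$. We also show that, within a cell, $H-\tilde H$ varies by $O(r)$ on $J$.

*Step 1: a local representation.* Fix $t'\in J$. Adding a constant to $H$ does not change the model, so normalize $H(t')=0$ for every parameter, and put $\chi=h\circ H^{-1}$. Choose a constant $a_1\le1/(4L)$ such that $H^{-1}([-a_1,a_1])\subset J^+$. On $[-a_1,a_1]$, $\chi$ has $\alpha$ bounded derivatives, $|\chi|\le L$ and $\chi'\ge c$.

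For a constant $M$ chosen in Step 2, let $\mathcal B_0,\dots,\mathcal B_M$ be the cubes of radius $1/M$ about the points $(i/M)e_1$. By Lemma 1, each contains the covariates of at least $cN$ subjects in $\mathcal I$. Let $\mu_i$ be the empirical law of those covariates. Define vector functions, indexed by $i=0,\dots,M$, by
$$G_i(s)=\int g(s+\beta^{\mathsf T}z)\,d\mu_i(z),\qquad Q=G\circ\chi,\qquad P(x)=\int F(x-w)\,dQ(w).$$
Thus $Q_i$ and $P_i$ are the distribution functions of $H(T)$ and $H(Y)$ in group $i$.

Let $F_+$ and $F_-$ be the analytic continuations of $F$ from the two half-lines. Each is bounded by $2$ within complex distance $1/(2L)$ of its half-line. Put $A=F_+-F_-$, so that $A^{(k)}(0)=j_k$. For $0\le x\le a_1$, split the integral defining $P$ at $0$ and $x$, and integrate by parts on $[0,x]$. This gives
$$P=j_0Q+S,\qquad S(x)=\Psi(x)+\int_0^xA'(x-w)Q(w)\,dw,\tag{A.3}$$
where
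$$\Psi(x)=\int_{-\infty}^0F_+(x-w)\,dQ(w)+\int_0^\infty F_-(x-w)\,dQ(w)-A(x)Q(0).$$
Both $A$ and the components of $\Psi$ are analytic and bounded by $6$ on the disc $|x|<1/(2L)$.

*Step 2: linear independence.* We claim that $M$ can be chosen so that
$$\|aG'(s)-a'S'(x)\|_\infty\gtrsim|a|+|a'|\tag{A.4}$$
for all real $a,a'$, all $|s|\le L$ and all $0\le x\le a_1/2$.

Let $F'$ denote the density of the continuous part of $F$. Then
$$S'(x)=\int k(s')G'(s')\,ds',\qquad k(s')=F'\{x-\chi^{-1}(s')\}\in[0,L].$$
One of the one-sided derivatives of $F$ of order $\max(b,1)$ at $0$ has modulus at least $1/(2L)$, and the next derivative is bounded. The mean value theorem for finite differences therefore gives $\int_{-a_1/2}^{a_1/2}F'\ge c$. It follows that $\int_{-L}^Lk\ge c_2$ for a constant $c_2>0$. In particular, $S_0'\ge c$ on $[0,a_1/2]$.

Consider all $(a,a',s,\beta,k)$ with $|a|+|a'|=1$, $|s|\le L$, $\beta$ as in (C3), $0\le k\le L$ and $\int_{-L}^Lk\ge c_2$. This set is compact when $k$ has the weak-star topology. For each $z$,
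$$\Xi(z)=a\,g'(s+\beta^{\mathsf T}z)-a'\int k(s')g'(s'+\beta^{\mathsf T}z)\,ds'$$
depends continuously on the tuple. Hence $\sup_{0\le v\le1}|\Xi(ve_1)|$ is lower semicontinuous. It is positive by (U), so it has a positive minimum. The functions $\Xi$ are uniformly Lipschitz. For large $M$, each therefore has constant sign and modulus at least $c$ on some $\mathcal B_i$. Integrating against $\mu_i$ proves (A.4).

*Step 3: the cells.* Partition $\hat\Theta$ so that, within a cell, $\beta$ and $h(t')$ vary by at most $r$, and $A$ and $\Psi$ vary by at most $r$ in $C^{b+1}[0,a_1]$. Since $a_1$ is at most half the radius of the disc, it suffices to round the first $O\{\log(1/r)\}$ Taylor coefficients, rescaled to the unit disc, to accuracy $r^2$. This takes $\exp[O\{\log^2(1/r)\}]$ cells.

Let $\theta$ and $\tilde\theta$ share a cell. Put $\phi=\tilde H\circ H^{-1}$ and $\Delta=P-\tilde P\circ\phi$. Then $\phi(0)=0$ and $\phi$ is Lipschitz. We work on $[0,a_2]$, with $a_2$ a small constant that keeps all arguments below in $[0,a_1/2]$. Subtracting the constraints for $\theta$ and $\tilde\theta$ gives $\|\Delta\|\lesssim\rho\le r$. If $b\ge1$, it also shows that $\Delta$ oscillates by $O(\rho\ell^{1/2})$ on intervals of length $\ell$.

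*Step 4: the case $b=0$.* Put $D=\chi-\tilde\chi\circ\phi$ and $e(x)=\phi(x)-x$. Since $|\chi-\tilde\chi|\lesssim|D|+|e|$, (A.3) gives
$$\|S(x)-\tilde S(x)\|\lesssim r+\int_0^x(|D|+|e|).$$
Expanding $\tilde G$ and $\tilde S$ to first order in the definition of $\Delta$, we get
$$\big\|\tilde j_0D(x)\tilde G'\{\chi(x)\}-e(x)\tilde S'(x)\big\|\lesssim r+D(x)^2+e(x)^2+\int_0^x(|D|+|e|).$$
By (A.4), the left side is at least $c(|D|+|e|)$. Since $|D|+|e|\lesssim r+a_2$, the squares can be absorbed when $r$ and $a_2$ are small. Gronwall's inequality then yields
$$|\chi(x)-\tilde\chi\{\phi(x)\}|+|\phi(x)-x|\lesssim r,\qquad 0\le x\le a_2.\tag{A.5}$$

*Step 5: the case $b\ge1$.* Now $P=S$. By (A.3), $P^{(k)}(0)=\Psi^{(k)}(0)$ for $k<b$, and
$$P^{(b)}(x)=\Psi^{(b)}(x)+j_bQ(x)+\int_0^xA^{(b+1)}(x-w)Q(w)\,dw.\tag{A.6}$$
So $P$ has $\alpha+b$ bounded derivatives. The function $\phi$ may have only $\alpha$, so we replace it by $\phi_*$, defined through group $0$ by
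$$\tilde P_0\{\phi_*(x)\}-\tilde P_0(0)=P_0(x)-P_0(0).$$
Since $\tilde P_0'\ge c$, both $\phi_*$ and $V=P-\tilde P\circ\phi_*$ have $\alpha+b$ bounded derivatives. Also $\tilde P_0\circ\phi-\tilde P_0\circ\phi_*=\Delta_0(0)-\Delta_0$. Hence $|\phi-\phi_*|\lesssim\rho$ and
$$V=\Delta+\{\Delta_0(0)-\Delta_0\}\int_0^1(\tilde P\circ\tilde P_0^{-1})'\{u\,\tilde P_0\circ\phi+(1-u)\tilde P_0\circ\phi_*\}\,du.$$
The integral is a bounded Lipschitz function of $x$. Thus $V$ oscillates by $O(\rho\ell^{1/2})=O(\ell^{\alpha+b})$ on intervals of length $\ell$. On each such interval, Taylor's formula and the equivalence of norms on polynomials give
$$\sup\|V^{(b)}\|\lesssim\ell^{-b}\operatorname{osc}V+\ell^\alpha\sup\|V^{(\alpha+b)}\|\lesssim\ell^\alpha\le r.\tag{A.7}$$

Now put $D=\chi-\tilde\chi$ and $e(x)=\phi_*(x)-x$. For $1\le k\le b$, the chain rule gives
$$V^{(k)}=P^{(k)}-\tilde P^{(k)}-\tilde P'e^{(k)}+O\Big(\sum_{l<k}|e^{(l)}|\Big).\tag{A.8}$$
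The component $V_0$ is constant and $e(0)=0$. Induction in (A.8) at $x=0$ therefore gives $e^{(k)}(0)=O(r)$ for $k<b$. Consequently $\sum_{k<b}|e^{(k)}(x)|\lesssim r+\int_0^x|e^{(b)}|$. Combining (A.6)–(A.8),
$$\big\|\tilde j_bD(x)\tilde G'\{\chi(x)\}-e^{(b)}(x)\tilde S'(x)\big\|\lesssim r+D(x)^2+\int_0^x(|D|+|e^{(b)}|).$$
As in Step 4, (A.4) and Gronwall's inequality give $|D|+|e^{(b)}|\lesssim r$. Then $|e|\lesssim r$, and (A.5) follows again.

*Step 6: covering $J$.* In terms of time, (A.5) says that $|h-\tilde h|$ and the oscillation of $H-\tilde H$ are $O(r)$ on $[t',t'+a_2/L]$. A bounded number of such intervals covers $J$. The common refinement of their partitions proves the claim for $x_0=0$.

*Step 7: unknown $x_0$.* Let $\pi(t)=H^{-1}\{H(t)+x_0\}$ and $h^\circ=h\circ\pi^{-1}$. The parameter $\{\beta,h^\circ,H,F(\cdot+x_0)\}$ has the same unlabeled law as $\theta$, and its singularity is at $0$. Since $L$ is large, $J^+$ contains the $4/L$-neighborhood of $J$. On the $3/L$-neighborhood, $\pi$ and $\pi^{-1}$ move points by at most $1/L$, so $h^\circ$ satisfies (C3) there with a larger constant.

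Apply Steps 1–6 with the $1/L$- and $3/L$-neighborhoods in place of $J$ and $J^+$, and refine the cells so that $|x_0-\tilde x_0|\le r$. Within a cell, $|h^\circ-\tilde h^\circ|$ and the oscillation of $H-\tilde H$ are $O(r)$. The latter gives $|\pi-\tilde\pi|\lesssim r$ on $J$. Hence $h=h^\circ\circ\pi$ is within $O(r)$ of $\tilde h$ on $J$. ∎

## Appendix C. Risk of the SS Estimator

Parameters satisfying (C3) obey
$$d(R_\theta,R_{\tilde\theta})\asymp\|\beta-\tilde\beta\|+\|h-\tilde h\|_{L_2(J)}.\tag{A.9}$$
The upper bound holds because $g$ is Lipschitz. For the lower bound, restrict $Z$ to a bounded set on which the second moment matrix of $(1,Z^{\mathsf T})^{\mathsf T}$ is nonsingular, and use that $g'$ is bounded below on compact sets.

Condition on the unlabeled data and on the event of Lemma 1, whose complement contributes $O(1/N)$ to the risks. Write $d_\theta=d(R_\theta,R_{\theta_0})$. The net contains some $\theta^*$ with $d_{\theta^*}\lesssim r_n$.

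If $d_\theta\ge2d_{\theta^*}$, the difference between the squared losses of $\theta$ and $\theta^*$ at one labeled subject is bounded by $1$. Its mean is at least $3d_\theta^2/4$, and its second moment is at most $9d_\theta^2$. Bernstein's inequality gives $\Pr(\hat\theta=\theta)\le\exp(-cnd_\theta^2)$. Since $nr_n^2\ge1$, summing over the shells $kr_n<d_\theta\le(k+1)r_n$ gives $\mathrm Ed_{\hat\theta}\lesssim r_n$, provided that
$$\#\{\theta\in\mathcal N:d_\theta\le kr_n\}\le k^{p+1}\exp\{O(nr_n^2)\},\qquad k\ge1.\tag{A.10}$$
We verify (A.10) in three cases.

1. Suppose $r_n=M_1n^{-\alpha/(2\alpha+1)}$. A bounded subset of $C^\alpha(J)$ has uniform metric entropy $O(r^{-1/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\log\#\mathcal N\lesssim r_n^{-1/\alpha}\lesssim nr_n^2$.

2. Suppose $r_n=M_1(r_0+\eta)$ in $\Theta_b$. Apply Lemma 3 with $r=r_0+\eta$. For large $M_1$, each cell contains at most one net point. So $\log\#\mathcal N\lesssim\log^2n\le nr_n^2$.

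3. Suppose $r_n=M_1(r_0+\eta)$ in $\Theta_{\rm sm}$. Every $\theta\in\hat\Theta$ satisfies
$$\|\theta-\theta_0\|\lesssim d_\theta+\eta.\tag{A.11}$$
If $\|\theta-\theta_0\|\le c_0$, this follows from (A.9) and Lemma 2 with $t^*$ minimizing $|h-h_0|$. Otherwise $d_\theta\ge c$, by (A.9) and the Lipschitz property of $h-h_0$, and the class is bounded. Now split the class into a bounded number of sets of diameter at most $c_0$, and fix $t^*\in J$. For large $M_1$, Lemma 2 shows that the net points in one such set have $cr_n$-separated values of $\{\beta,h(t^*)\}\in\mathbb R^{p+1}$. By (A.11) and a volume comparison, the count in (A.10) is $O(k^{p+1})$.

This proves the upper bounds on $\mathcal M$ in Theorems 2 and 3. Inequality (A.11) does not depend on the choice of $r_n$, and it gives the uniform bound in Theorem 2. ∎

## Appendix D. Minimax Lower Bounds

Take $H=\log$ and $\beta=e_1$. Write $u=Z_1$, $w_0=\log C$, $W=\log T$ and $X=W+\epsilon$. We reveal $X$ without censoring, which can only help an estimator. For $h(t)=\log t+\psi(\log t)$, the conditional distribution function of $W$ is
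$$Q(w)=g\{w+u+\psi(w)\},\qquad q=Q'.$$

For $\Theta_{\rm sm}$, let the error density $f$ be normal. For $\Theta_b$ with $b\ge1$, let it be the equal mixture of the standard Cauchy density and the gamma density of shape $b$, so that
$$\hat f(\xi)=\tfrac12e^{-|\xi|}+\tfrac12(1+i\xi)^{-b}.$$
These errors belong to their classes for large $L$. In both cases $f$ is positive and is absolutely continuous apart from a possible jump $j$ at $0$. Also $\int f'^2/f<\infty$ and $\int f^{*2}/f_*<\infty$, where $f^*(x)$ and $f_*(x)$ are the supremum and infimum of $f$ on $[x-1,x+1]$.

### Information in a labeled subject

Put $a_0=1/10$. For each of the three links, direct calculation gives
$$\sup_v\ \sup_{|e|,|e'|\le2a_0}g'(v+e)^2/g'(v+e')<\infty.\tag{A.12}$$

**Lemma 4.** *If $|\psi|,|\tilde\psi|\le a_0$ and $|\psi'|,|\tilde\psi'|\le1/2$, the chi-squared divergence between the corresponding laws of $(\delta,X,C,Z)$ is $O\{\int(\psi-\tilde\psi)^2\}$.*

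*Proof.* Condition on $(C,Z)$. Put $\Delta=Q-\tilde Q$ and $q_*(w)=\inf_{|e|\le a_0}q(w+e)$. By (A.12), $\Delta^2/q_*\lesssim(\psi-\tilde\psi)^2$.

The density of $X$ on $\{\delta=1\}$ is $p_1(x)=\int_{-\infty}^{w_0}f(x-w)q(w)\,dw$. It satisfies
$$p_1(x)\ge a_0f_*(x-w_0)q_*(w_0),\qquad p_1(x)\ge a_0f_*(0)q_*(x)\ \text{ for }x<w_0.\tag{A.13}$$
Integration by parts gives, for almost every $x$,
$$p_1(x)-\tilde p_1(x)=f(x-w_0)\Delta(w_0)+j\Delta(x)I(x<w_0)+\int_{-\infty}^{w_0}f'(x-w)\Delta(w)\,dw.$$
Apply (A.13) to the first two terms and the Cauchy–Schwarz inequality to the third. We obtain
$$\int\frac{(p_1-\tilde p_1)^2}{p_1}\lesssim\frac{\Delta(w_0)^2}{q_*(w_0)}+\int\frac{\Delta^2}{q_*}.$$
The event $\{\delta=0\}$ is symmetric. Averaging over $w_0$, which has a bounded density by (C1), finishes the proof. ∎

*The term $n^{-1/2}$.* Compare $\psi=0$ and error $\epsilon$ with $\psi\equiv a$ and error $\epsilon+a$. The law of $(X,C,Z)$ is unchanged, and the label becomes $I(W\le w_0+a)$ in terms of the original $W$. The densities of $X$ on $\{\delta=1\}$ and $\{\delta=0\}$ change by $\pm\int_{w_0}^{w_0+a}f(x-w)q(w)\,dw$. By (A.12) and (A.13), the chi-squared divergence per labeled subject is $O(a^2)$. For $a=cn^{-1/2}$ with $c$ small, the two laws of the full data are within total variation $1/2$, whatever $N$ is. With (A.9), this gives $\mathcal M\gtrsim n^{-1/2}$.

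### The Blaschke perturbations

Let $\lambda$ be large, and let $M_2$ be a large constant. Choose points $w_1,\dots,w_k$ with spacing $M_2/\lambda$ and $k\asymp\lambda$, such that each interval $[w_l-1/\lambda,w_l+1/\lambda]$ lies in $\log J$. For $\omega\in\{0,1\}^k$, put
$$B_\omega(w)=e^{i\lambda w}\prod_{l=1}^k\left\{\frac{\lambda(w-w_l)-i}{\lambda(w-w_l)+i}\right\}^{\omega_l},\qquad\psi_\omega=a\operatorname{Re}B_\omega,\qquad a=c_*\lambda^{-\alpha}.$$
The product is a finite Blaschke product (Garnett, 2007). It is analytic and bounded by $1$ in the upper half-plane, so
$$|B_\omega(w+i\nu)|\le e^{-\lambda\nu},\qquad\nu\ge0.\tag{A.14}$$

*Admissibility.* On the real line $B_\omega=e^{i\Phi_\omega}$, where
$$\Phi_\omega(w)=\lambda w+\sum_l\omega_l[2\arctan\{\lambda(w-w_l)\}-\pi].$$
The sum $\sum_l\{1+\lambda^2(w-w_l)^2\}^{-1}$ is bounded, so $|\Phi_\omega^{(m)}|\lesssim\lambda^m$ for $1\le m\le\alpha$. Hence $|\psi_\omega^{(m)}|\lesssim c_*\lambda^{m-\alpha}$. For small $c_*$, every $\psi_\omega$ meets (C3) and the conditions of Lemma 4.

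*Separation.* On the $l$th interval, put $v=\lambda(w-w_l)\in[-1,1]$. There $\Phi_\omega=v+2\omega_l\arctan v+\text{constant}+O(M_2^{-2})$. The functions $\cos(v+\vartheta)$ and $\cos(v+2\arctan v+\vartheta')$ never coincide on $[-1,1]$, since their phases would then have equal or opposite derivatives. By compactness, their $L_2$ distance is bounded below uniformly in $\vartheta$ and $\vartheta'$. For large $M_2$, (A.9) therefore gives
$$d(R_\omega,R_{\omega'})^2\gtrsim a^2k^{-1}\#\{l:\omega_l\ne\omega_l'\}.\tag{A.15}$$

*Neighbors.* If $\omega$ and $\omega'$ differ only in coordinate $l$, then $|B_\omega-B_{\omega'}|=2\{1+\lambda^2(w-w_l)^2\}^{-1/2}$ on the real line. Hence
$$\int(\psi_\omega-\psi_{\omega'})^2\le4\pi a^2/\lambda.\tag{A.16}$$

### Information in an unlabeled subject

Fix neighbors $\omega,\omega'$ and condition on $u$. Put $\Delta(v)=(Q_\omega-Q_{\omega'})(v-u)$, and expand
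$$g(v+a\cos\vartheta)=\sum_{m\in\mathbb Z}g_m(v)e^{im\vartheta}.$$
The term $m=0$ cancels in the difference, so
$$\Delta(v)=2\operatorname{Re}\sum_{m\ge1}g_m(v)\{B_\omega^m-B_{\omega'}^m\}(v-u).$$
Two integrations by parts in $\vartheta$ show that this series converges absolutely in $L_1\{(1+|v|)dv\}$.

For $m\ge1$, $g_m$ is analytic on the region in (G3), with $|g_m(v+i\nu)|\le a\sup_{|e|\le a}|g'(v+e+i\nu)|$. In the Fourier integral of the $m$th summand, shift the contour up by $\nu$ and use (A.14). For $|\xi|\le\lambda/2$ this gives
$$|\hat\Delta(\xi)|+|\hat\Delta'(\xi)|\lesssim ae^{\nu^2}\sum_{m\ge1}e^{-(m-1/2)\lambda\nu}\lesssim ae^{-\lambda^\gamma/16}.\tag{A.17}$$
Here $\hat\Delta'$ is the derivative of $\hat\Delta$, and we take $\nu=1$ for PH and PO and $\nu=\lambda/4$ for the probit link.

Since $(1+|v|)g'(v)$ is bounded, Plancherel's identity and (A.16) also give
$$\int(|\hat\Delta|^2+|\hat\Delta'|^2)\lesssim a^2/\lambda.\tag{A.18}$$

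Let $p_\omega$ be the conditional density of $X+u$. The Fourier transform of $p_\omega-p_{\omega'}$ is $\mu\hat\Delta$, where $\mu(\xi)=i\xi\hat f(\xi)$. Both $\mu$ and $\mu'$ are bounded. Using (A.17) at low frequencies and (A.18) at high frequencies,
$$\mathcal E:=\int(1+x^2)(p_\omega-p_{\omega'})^2\,dx\lesssim a^2\lambda e^{-\lambda^\gamma/8}+\frac{a^2}{\lambda}\sup_{|\xi|\ge\lambda/2}\{|\mu(\xi)|^2+|\mu'(\xi)|^2\},$$
uniformly in $u$.

For normal errors, $\mathcal E\lesssim e^{-c\lambda^\gamma}$. By the Cauchy–Schwarz inequality, the total variation distance per unlabeled subject is $O(e^{-c\lambda^\gamma})$.

For the mixture, $\mathcal E\lesssim a^2\lambda^{1-2b}$. The Cauchy component gives $p_\omega(x)\gtrsim(1+x^2)^{-1}$, because $W+u$ lies in $[-1,1]$ with probability bounded below. So the chi-squared divergence per unlabeled subject is $O(a^2\lambda^{1-2b})$.

### Completion of the proofs of Theorems 2 and 3

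Kullback–Leibler divergence is additive and is bounded by chi-squared divergence. By Pinsker's inequality, Lemma 4 and (A.16), the total variation distance between the laws of the full data under neighboring $\omega$ is at most a constant times
$$(n\lambda^{-2\alpha-1})^{1/2}+Ne^{-c\lambda^\gamma}\quad\text{in }\Theta_{\rm sm},$$
$$(n\lambda^{-2\alpha-1})^{1/2}+(N\lambda^{-2\alpha-2b+1})^{1/2}\quad\text{in }\Theta_b.$$
The distance is at most $1/2$ if $\lambda$ is a large constant multiple of
$$\max\{n^{1/(2\alpha+1)},(\log N)^{1/\gamma}\}\qquad\text{or}\qquad\max\{n^{1/(2\alpha+1)},N^{1/(2\alpha+2b-1)}\},$$
respectively.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator of $\omega$ has, at some $\omega$, at least $k/4$ wrong coordinates in expectation. Given any $\hat R$, let $\hat\omega$ index the nearest $R_\omega$. By the triangle inequality and (A.15),
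$$d(\hat R,R_\omega)\ge\tfrac12d(R_{\hat\omega},R_\omega)\gtrsim a\,k^{-1}\#\{l:\hat\omega_l\ne\omega_l\}.$$
Thus $\mathcal M\gtrsim a\asymp\lambda^{-\alpha}$, with $\beta$, $H$ and $F$ fixed throughout the family. Together with the bound $n^{-1/2}$, this proves the lower bounds in Theorems 2 and 3. ∎
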